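# A Short Proof for Agnostic Active Learning of Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gajjar, Tai, Xu, Hegde, Li and Musco (2024) showed that $\tilde O(dL^4/\varepsilon^2)$ labels, chosen by leverage score sampling, suffice to fit a model $f(\langle w,x\rangle)$ to arbitrary targets when $f$ is a known $L$-Lipschitz function. They also handled unknown $f$, at the cost of a factor $\log^2 n$ for $n$ data points. We give one short, self-contained proof of both results, for the same algorithm. It compares the true and sampled measures of the level sets of the error by perturbing $w$ with Gaussian noise, and then integrates over the levels. The only probabilistic inequalities it takes as given are Markov's inequality, Jensen's inequality and the scalar Gaussian tail bound. The proof also improves $L^4/\varepsilon^2$ to $L^2/\varepsilon$, up to logarithms, and $\log^2 n$ to $\log n$.

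## 1 Introduction

An active learner sees a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, but pays for each entry it reads from the target vector $y\in\mathbb R^n$. In the *agnostic* setting, $y$ is arbitrary. The learner must read few entries and still achieve a squared error comparable to that of the best model in a given class.

### 1.1 Single Index Models

A single index model predicts $f(\langle x_j,w\rangle)$ on row $j$. We write $f(Xw)$ for the vector of predictions, and $\mathrm{Lip}_L$ for the set of $L$-Lipschitz functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. The non-linearity ranges over a class $\mathcal F$. This is either a single function in $\mathrm{Lip}_L$ (the *known* case) or all of $\mathrm{Lip}_L$ (the *unknown* case).

Let $(f^\star,w^\star)$ minimize $\|f(Xw)-y\|^2$ over $\mathcal F\times\mathbb R^d$, with minimum value $\mathsf{OPT}$. A pair $(\hat f,\hat w)\in\mathcal F\times\mathbb R^d$ is *$\varepsilon$-accurate* if, for a universal constant $C$,

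$$\|\hat f(X\hat w)-y\|^2\le C\cdot\mathsf{OPT}+\varepsilon\|Xw^\star\|^2. \tag{1}$$

For known $f$, Gajjar et al. (2023) achieved (1) with a number of labels roughly quadratic in $d$, and showed that an additive term cannot be avoided. Our subject is the following improvement. Throughout, $\kappa=L^2/\varepsilon$.

**Theorem 1** (Theorems 2 and 3 of Gajjar et al., 2024). *Leverage score sampling followed by regularized least squares returns an $\varepsilon$-accurate pair with probability at least $99/100$. It uses $O(\kappa^2d\log^3d)$ labels in the known case and $O(\kappa^2d(\log^2n+\log^3d))$ labels in the unknown case.*

The original proof establishes two-sided non-linear subspace embeddings. It combines symmetrization, Dudley's inequality, dual Sudakov minoration and matrix Chernoff bounds. For unknown $f$, it adds chaining for Bernoulli processes in two sample-dependent metrics, and an embedding argument to estimate the resulting entropy integral.

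### 1.2 Comparison to Non-active Supervised Learning

After normalizing the rows, leverage score sampling gives an ordinary i.i.d. learning problem on unit vectors. The mean squared error must be controlled to accuracy about $1/(\kappa d)$. A generalization bound of order $m^{-1/2}$ therefore needs $m\approx\kappa^2d^2$ samples, while a bound of order $1/m$ needs only $m\approx\kappa d$.

Bounds of the second kind are familiar when the empirical error may be multiplied by a constant, as (1) permits. In particular, for known $f$, a version of our Lemma 4 with one more logarithm can be deduced from Rademacher contraction and Theorem 1 of Srebro et al. (2010). That theorem rests on Dudley's integral, fat-shattering dimensions and local Rademacher complexities, so citing it would not simplify the proof. We argue directly instead.

### 1.3 Our Results

The following statements hold for all $X$, $y$ and $L,\varepsilon>0$, with a universal constant $c$. Both concern the estimator of Gajjar et al. (2024), recalled in (3) below.

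**Theorem 2.** *Let $\mathcal F=\{f\}$ with $f\in\mathrm{Lip}_L$. With*

$$m\ge c\,\kappa d\log^2(2+\kappa d)$$

*leverage score samples, the estimator is $\varepsilon$-accurate with probability at least $99/100$.*

**Theorem 3.** *Let $\mathcal F=\mathrm{Lip}_L$. With*

$$m\ge c\,\kappa d\left(\log^2(2+\kappa d)+\log n\right)$$

*leverage score samples, the estimator is $\varepsilon$-accurate with probability at least $99/100$.*

These bounds recover Theorem 1 for all parameter values, with its logarithms read as at least $1$. If $\kappa>1/256$, this follows from $\log(2+\kappa d)\le\log d+\log(2+\kappa)$ and $\log^2(2+\kappa)=O(\kappa)$. If $\kappa\le1/256$, our proof shows that any $m\ge1$ works. Up to logarithms, Theorem 2 also answers the question of Gajjar et al. (2024) of whether a linear dependence on $1/\varepsilon$ is possible.

**Technical contributions in Theorem 2.** Two observations shorten the proof.

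1. Only one side of an embedding is needed, and only up to a constant factor: a large error must not look small on the sample.
2. This can be checked one level at a time. We compare the true measure of the rows with normalized error above $5t$ to the sampled measure of those with normalized error above $t$. The gap between the two thresholds absorbs a Gaussian perturbation of $w$. Shifting the Gaussian makes the comparison uniform in $w$, at a cost of order $(\log m)/(mt^2)$. Integrating against $2t\,dt$ gives order $(\log^2m)/m$.

**Technical contributions in Theorem 3.** At level $t$, we replace $f$ by a polygonal function with relative error $t$. The number of such functions enters the same calculation as one additive logarithmic term, so no second argument is needed.

### 1.4 Additional Discussion of Related Work

Li and Tai (2025) treat $\ell_p$ losses for known $f$ and replace $C$ in (1) by $1+\varepsilon$. In et al. (2026) extend this to unknown $f$ and simplify the entropy estimate for Lipschitz functions. Both works bound two-sided deviations through Dudley's integral. For $p=2$, both use $d/\varepsilon^2$ labels up to logarithms. The $\Omega(d/\varepsilon^2)$ lower bound of Li and Tai concerns their stronger guarantee, so it does not conflict with Theorem 2.

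Our ingredients have earlier sources, and the contribution here is to combine them for this problem.

- The Gaussian perturbation, with a margin to absorb it, is the PAC-Bayesian argument of Langford and Shawe-Taylor (2002) and McAllester (2003). Audibert and Catoni (2011) and Oliveira (2016) used Gaussian smoothing for quadratic forms. A Gaussian shift also underlies the usual proof of dual Sudakov minoration (Ledoux and Talagrand, 1991).
- Koltchinskii and Mendelson (2015) bound empirical second moments from below by integrating over level sets, which they control by VC dimension.
- Approximation by polygons with slopes $\pm1$ goes back to Kolmogorov and Tikhomirov (1959).
- From Gajjar et al. (2024) we take the regularization argument, the use of a grid that coarsens away from the origin, and the separate treatment of rows with tiny leverage.

No result from these papers is assumed in our proofs.

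## 2 Notation

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, logarithms are natural, and $B(R)=\{w\in\mathbb R^d:\|w\|\le R\}$. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$, independent of the sample and used only in the analysis. Expectation and probability over $\xi$ alone are written $\mathbb E_\xi$ and $\Pr_\xi$.

## 3 Preliminaries

The *leverage score* of row $j$ is $\tau_j=x_j^\top(X^\top X)^{\dagger}x_j$. We may assume $X\ne0$, and we set $p_j=\tau_j/\sum_k\tau_k$.

### 3.1 Subsampled regression

Draw indices $j_1,\dots,j_m$ independently from $p$. Let $S\in\mathbb R^{m\times n}$ be defined by $(Sv)_i=v_{j_i}/\sqrt{mp_{j_i}}$. Computing $Sy$ takes at most $m$ labels.

The leverage scores depend only on the column space of $X$, and both (1) and (3) depend on $w$ only through $Xw$. We may therefore replace $X$ by an orthonormal basis of its column space. We may also delete zero rows, since they are never sampled and add the same constant to the loss of every model. These changes do not increase $d$ or $n$. From now on,

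$$\|Xw\|=\|w\|,\qquad 0<\|x_j\|\le1,\qquad p_j=\frac{\|x_j\|^2}{d},\qquad \mathbb E\|Sv\|^2=\|v\|^2 \tag{2}$$

for all fixed $w\in\mathbb R^d$ and $v\in\mathbb R^n$.

Let $P$ be the distribution $p$ on $[n]$, and let $P_m$ be the empirical distribution of $j_1,\dots,j_m$. For a function $g$ on $[n]$, its means under these distributions are $Pg$ and $P_mg$.

## 4 Main Results

The estimator is

$$(\hat f,\hat w)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ w\in\mathbb R^d}\ \|Sf(Xw)-Sy\|^2+\lambda\|Xw\|^2,\qquad \lambda=\frac{\varepsilon}{256}. \tag{3}$$

A minimizer exists by coercivity in $w$ and the Arzelà–Ascoli theorem. The factor $256$ makes explicit the constant rescaling of $\varepsilon$ that also ends the proofs in Gajjar et al. (2024).

Both theorems follow from one lemma, proved in Section 5.

**Lemma 4** (One-sided non-linear embedding). *Let $m\ge2$, $R>0$ and $\delta\in(0,1)$. Fix $b\in\mathbb R^n$ with $|b_j|\le LR\|x_j\|$ for all $j$. Put $H=0$ in the known case and $H=9\log(4nm)$ in the unknown case. With probability at least $1-\delta$, all $f\in\mathcal F$ and $w\in B(R)$ satisfy*

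$$\|f(Xw)-b\|^2\le50\,\|Sf(Xw)-Sb\|^2+\frac{50\,dL^2R^2}{m}\left(\log^2m+H+\log\frac1\delta+5\right).$$

*Proof of Theorems 2 and 3.* Set

$$b=f^\star(Xw^\star),\qquad \hat b=\hat f(X\hat w),\qquad R^2=\frac{200\,\mathsf{OPT}}{\lambda}+\|w^\star\|^2.$$

Neither $b$ nor $R$ depends on the sample, and $|b_j|\le LR\|x_j\|$.

By (2) and Markov's inequality, $\|Sb-Sy\|^2\le200\,\mathsf{OPT}$ with probability at least $199/200$. On this event, optimality in (3) gives

$$\|S\hat b-Sy\|^2+\lambda\|\hat w\|^2\le\|Sb-Sy\|^2+\lambda\|w^\star\|^2\le\lambda R^2.$$

Hence $\hat w\in B(R)$, and the triangle inequality gives $\|S\hat b-Sb\|^2\le4\lambda R^2$. We claim that, outside a further event of probability at most $1/200$,

$$\|\hat b-b\|^2\le225\,\lambda R^2. \tag{4}$$

If $R=0$ or $L^2\le\lambda$, then (4) holds for every $m$, because $\|\hat b\|,\|b\|\le LR$. Otherwise $\kappa>1/256$. For $c$ large enough, the hypothesis on $m$ in either theorem then implies

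$$m\ge512\,\kappa d\,(\log^2m+H+11),$$

by the usual inversion of $m/\log^2m$, which is increasing for $m\ge e^2$. Apply Lemma 4 with $\delta=1/200$. At $(\hat f,\hat w)$, its two terms are at most $200\lambda R^2$ and $25\lambda R^2$. This proves (4).

Finally, $\|b-y\|^2=\mathsf{OPT}\le\lambda R^2$, so

$$\|\hat b-y\|^2\le(15+1)^2\lambda R^2=51200\,\mathsf{OPT}+\varepsilon\|Xw^\star\|^2. \qquad\square$$

## 5 Proof of the one-sided embedding

We need one elementary fact for the weights and one for the non-linearity. The second is used only in the unknown case.

**Lemma 5** (Gaussian shift). *For bounded measurable $\Phi:\mathbb R^d\to\mathbb R$, $w\in\mathbb R^d$ and $\sigma>0$,*

$$\mathbb E_\xi\,\Phi(w+\sigma\xi)\le\log\mathbb E_\xi\,e^{\Phi(\sigma\xi)}+\frac{\|w\|^2}{2\sigma^2}.$$

*Proof.* Translating the variable of integration gives

$$\mathbb E_\xi\,e^{\Phi(\sigma\xi)}=\mathbb E_\xi\exp\left(\Phi(w+\sigma\xi)-\frac{\langle w,\xi\rangle}{\sigma}-\frac{\|w\|^2}{2\sigma^2}\right).$$

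Apply Jensen's inequality to the right side and use $\mathbb E_\xi\langle w,\xi\rangle=0$. $\square$

**Lemma 6** (Polygonal approximation). *For $t,\mu\in(0,1]$, there is a set $\mathcal N_{t,\mu}\subset\mathrm{Lip}_1$ with $\log|\mathcal N_{t,\mu}|\le(9/t)\log(2/\mu)$ such that every $f\in\mathrm{Lip}_1$ has some $h\in\mathcal N_{t,\mu}$ satisfying*

$$|h(u)-f(u)|\le t\max(|u|,\mu)\qquad\text{for all }|u|\le1.$$

*Proof.* Let $s_k=\mu\big((1+t/4)^k-1\big)$ for $k\ge0$. The gaps $\ell_k=s_{k+1}-s_k=\frac t4(s_k+\mu)$ increase with $k$. Since $\log(1+t/4)\ge t/5$, the first $K$ with $s_K\ge1$ satisfies $K\le1+(5/t)\log(2/\mu)$.

Let $\mathcal N_{t,\mu}$ consist of the continuous functions that vanish at $0$, have slope $+1$ or $-1$ on each of the $2K$ intervals $\pm[s_k,s_{k+1}]$ with $k<K$, and are constant beyond $\pm s_K$. There are $4^K$ of them, which gives the size bound.

Given $f$, build $h$ outward from $0$. On $[s_k,s_{k+1}]$, use slope $+1$ if $h(s_k)\le f(s_k)$ and slope $-1$ otherwise. In the first case, $h-f$ starts at a nonpositive value and is nondecreasing. In the second, it starts at a positive value and is nonincreasing. In both cases it changes by at most $2\ell_k$. Thus, on this interval,

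$$|h-f|\le\max\big(|h(s_k)-f(s_k)|,\,2\ell_k\big).$$

By induction on $k$, we get $|h(u)-f(u)|\le2\ell_k\le t\max(u,\mu)$ for $u\in[s_k,s_{k+1}]$. The negative half-line is handled by reflection. $\square$

*Proof of Lemma 4.*

**Step 1: Normalization.** Replacing $f(u)$, $w$ and $b$ by $f(Ru)/(LR)$, $w/R$ and $b/(LR)$, we may assume $L=R=1$. Put $\mu=(nm)^{-1/2}$. For $f\in\mathrm{Lip}_1$ and any $w\in\mathbb R^d$, define

$$g_{f,w}(j)=\begin{cases}|f(\langle x_j,w\rangle)-b_j|\,/\,\|x_j\| & \text{if }\|x_j\|\ge\mu,\\ 0&\text{otherwise.}\end{cases}$$

For $w\in B(1)$ we have $|f(\langle x_j,w\rangle)-b_j|\le2\|x_j\|$. So $g_{f,w}\le2$, and the rows with $\|x_j\|<\mu$ contribute at most $4n\mu^2=4/m$ to the squared error. By (2),

$$\|f(Xw)-b\|^2\le d\,Pg_{f,w}^2+\frac4m,\qquad d\,P_mg_{f,w}^2\le\|Sf(Xw)-Sb\|^2. \tag{5}$$

It remains to bound $Pg_{f,w}^2$ in terms of $P_mg_{f,w}^2$.

**Step 2: The good event.** For $A\subseteq[n]$, let

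$$D(A)=\frac m2P(A)-mP_m(A).$$

This quantity is large when the sample underrepresents $A$. For fixed $A$, independence of the samples and the inequality $1-e^{-1}\ge\frac12$ give

$$\mathbb E\,e^{D(A)}=e^{mP(A)/2}\big(1-(1-e^{-1})P(A)\big)^m\le1. \tag{6}$$

For each level $t\in I=[m^{-1/2},1]$, put $\sigma_t=t/\sqrt{2\log m}$. Let $\mathcal F_t=\mathcal F$ in the known case and $\mathcal F_t=\mathcal N_{t,\mu}$ in the unknown case. Define

$$A_t(h,v)=\{j:g_{h,v}(j)>3t\},\qquad Z_t=\frac1{|\mathcal F_t|}\sum_{h\in\mathcal F_t}\mathbb E_\xi\,e^{D(A_t(h,\sigma_t\xi))}.$$

The construction of $\mathcal F_t$ is explicit, so $Z_t$ is measurable in $t$. The sets $A_t(h,v)$ do not depend on the sample, so (6) gives $\mathbb EZ_t\le1$. Since $\int_I2t\,dt\le1$, Markov's inequality shows that, with probability at least $1-\delta$,

$$\int_IZ_t\,2t\,dt\le\frac1\delta. \tag{7}$$

Fix a sample satisfying (7). We show that the conclusion holds for every $f\in\mathcal F$ and $w\in B(1)$.

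**Step 3: Comparing level sets.** Take any such $f$ and $w$, write $g=g_{f,w}$, and fix $t\in I$. Let $h\in\mathcal F_t$ be $f$ itself in the known case, and the approximation from Lemma 6 in the unknown case.

If $\|x_j\|\ge\mu$, then $\max(|\langle x_j,w\rangle|,\mu)\le\|x_j\|\le1$. Hence $h$ and $f$ differ by at most $t\|x_j\|$ at the point $\langle x_j,w\rangle$. As $h$ is $1$-Lipschitz,

$$|g_{h,\,w+\sigma_t\xi}(j)-g(j)|\le t+\sigma_t\frac{|\langle x_j,\xi\rangle|}{\|x_j\|}.$$

This also holds for the remaining rows, where the left side is zero. The variable $\langle x_j,\xi\rangle/\|x_j\|$ is standard normal, so the right side exceeds $2t$ with probability at most $2e^{-t^2/(2\sigma_t^2)}=2/m$. Therefore, for every $j$,

$$\mathbf 1\{g(j)>5t\}-\frac2m\ \le\ \Pr\nolimits_\xi\big[j\in A_t(h,w+\sigma_t\xi)\big]\ \le\ \mathbf 1\{g(j)>t\}+\frac2m.$$

Averaging the left inequality under $P$ and the right one under $P_m$ gives

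$$\frac m2P(g>5t)-mP_m(g>t)-3\le\mathbb E_\xi\,D\big(A_t(h,w+\sigma_t\xi)\big).$$

Now apply Lemma 5 to $\Phi(v)=D(A_t(h,v))$. We have $\mathbb E_\xi e^{\Phi(\sigma_t\xi)}\le|\mathcal F_t|Z_t$ and $\|w\|^2/(2\sigma_t^2)\le(\log m)/t^2$. Thus

$$\frac m2P(g>5t)\le mP_m(g>t)+\frac{\log m}{t^2}+\log|\mathcal F_t|+\log Z_t+3. \tag{8}$$

**Step 4: Integrating over the levels.** Integrate (8) over $I$ against $2t\,dt$. Recall that $a^2=\int_0^\infty\mathbf 1\{a>t\}\,2t\,dt$ for $a\ge0$. Since $g/5\le1$, and the levels below $m^{-1/2}$ contribute at most $1/m$,

$$\int_IP(g>5t)\,2t\,dt\ge\frac{Pg^2}{25}-\frac1m,\qquad \int_IP_m(g>t)\,2t\,dt\le P_mg^2.$$

The next three terms of (8) satisfy

$$\int_I\frac{\log m}{t^2}\,2t\,dt=\log^2m,\qquad \int_I\log|\mathcal F_t|\,2t\,dt\le H,\qquad \int_I(\log Z_t)\,2t\,dt\le\log\frac1\delta+1.$$

The middle bound is trivial in the known case. In the unknown case it follows from Lemma 6, since $18\log(2/\mu)=9\log(4nm)$. The last bound follows from $\log Z_t\le\log(1/\delta)+\delta Z_t$ and (7). Collecting terms,

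$$Pg^2\le50\,P_mg^2+\frac{50}{m}\left(\log^2m+H+\log\frac1\delta+\frac92\right).$$

Multiply by $d$, apply (5), and use $4/m\le25d/m$. This proves the lemma. $\square$

## 6 Conclusion

Both learning guarantees of Gajjar et al. (2024) follow, with fewer labels, from integrating the level-set inequality (8). The argument uses no symmetrization, chaining, matrix concentration or covering of the weight space. It bypasses the two-sided embeddings of that paper and does not reprove them. As in that paper, we bound only the number of labels, and not the time needed to solve (3). It would be interesting to know whether the $(1+\varepsilon)$ guarantees of Li and Tai (2025) and In et al. (2026) have an equally short proof.
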